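\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\vth}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A short consistency proof for two estimators\\ of functionally related change points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prompted by the problem of locating a gas source from airborne measurements, Eckley, Kirch and Weber introduced two estimators for a parameter that governs non-aligned change points in a multivariate time series. We give a short, self-contained proof of their consistency theorem. Once denominators are cleared, the fact that an estimator scores at least as well as the true parameter is a polynomial inequality in interval averages. Removing the noise from this inequality bounds the very quantity that identifiability requires to be positive. The proof needs neither the null asymptotics nor convergence of the normalised criterion, and it works with a law of large numbers in place of the functional central limit theorem. We also make explicit the conditions that the original statement leaves implicit, and show that they cannot simply be omitted.
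\end{abstract}

\noindent\textbf{Keywords:} epidemic change; non-aligned change points; projection; basic inequality

\section{Introduction}

Cumulative sums have been a basic tool of change point analysis since \citet{Page}; see \citet{HR} for a survey. For multivariate data, the classical theory deals with changes that occur simultaneously in all components. Examples are the work of \citet{HKS} on a single change and that of \citet{AK} on epidemic changes, after which the mean returns to its former level.

Remote sensing leads to a different situation. In the survey described by \citet{Hirst}, an aircraft crosses a methane plume several times, and each crossing yields a time series with an interval of raised concentration. The intervals differ, but all are determined by the position of the source and the shape of the plume. \citet{EKW}, henceforth EKW, proposed a multivariate estimator and a projection estimator for such parameters. Their Theorem~2.1 states that both are consistent, even with dependent errors and a misspecified covariance matrix. (We use the numbering of the arXiv version.)

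Their proof starts from the null asymptotics of an associated test, finds the uniform limits of both criteria, and then locates the maximisers of these limits. For further details they refer to the thesis of \citet{Weber}. We know of no other proof of the theorem.

In this note we obtain it from one elementary estimate for interval averages, followed by one identity for each estimator. The starting point is to compare the criterion at the estimator with its value at the truth. This is the familiar basic inequality of M-estimation \citep{vdG}. The link between a set-indexed criterion and the size of the misclassified set is also known. It is used by \citet{CK} for boundary estimation and by \citet[equation~(6)]{Brunel} for one segment with known levels. For the projection estimator we keep the Cauchy--Schwarz step of EKW, now with its remainder. Our contribution is to arrange these ideas so that the intermediate limit theory is no longer needed.

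The note proceeds as follows. Sections~\ref{sec:model} and~\ref{sec:agg} recall the model and the statistics, and Section~\ref{sec:est} states the theorem. Section~\ref{sec:look} compares the assumptions and the proof with those of EKW, and Section~\ref{sec:concl} concludes. The proof of the theorem is in Appendix~\ref{app:proof}. Appendix~\ref{app:noncompact} contains a supplement on non-compact parameter spaces.

\section{Change point analysis}

We first set out the framework of EKW, writing both statistics as empirical covariances. For functions on $(0,1]$ let
\[
\cov(f,g)=\int fg-\int f\int g,\qquad \var(f)=\cov(f,f).
\]
Define $\cov_N$ and $\var_N$ in the same way, with integrals replaced by averages over the grid $\{1/N,\dots,1\}$. A time series of length $N$ is regarded as a function on this grid.

\subsection{The model}\label{sec:model}

Let $\Theta$ be a metric space. Each $\vth\in\Theta$ assigns to component $i=1,\dots,d$ a change region $(F_\vth(i),G_\vth(i)]$, whose endpoints $0\le F_\vth(i)<G_\vth(i)\le1$ are continuous in $\vth$. Its indicator on $(0,1]$ is denoted by $\chi_{\vth,i}$. The subscript $0$ stands for the true parameter $\vth_0$. We observe
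\begin{equation}\label{eq:model}
X_i(t)=\mu_i+\Delta_i\,\chi_{0,i}(t/N)+e_i(t),\qquad t=1,\dots,N,
\end{equation}
where $d$, $\vth_0$ and $\bs\Delta=(\Delta_1,\dots,\Delta_d)^T\ne0$ do not depend on $N$. Put $p_i=G_0(i)-F_0(i)$. Component $i$ \emph{has a change} if $\Delta_i\neq0$ and $p_i<1$.

All we ask of the errors is that
\begin{equation}\label{eq:lln}
M_N:=\max_{1\le i\le d}\ \max_{0\le k<l\le N}\Big|\sum_{t=k+1}^{l}e_i(t)\Big|=o_P(N).
\end{equation}
EKW assume centred, stationary, square integrable errors that obey a functional central limit theorem. This gives $M_N=O_P(\sqrt N)$, and hence \eqref{eq:lln}.

\subsection{Aggregation across components}\label{sec:agg}

Let $\wh\Sigma$ be a random symmetric matrix with $\wh\Sigma\pto\Sigma_A$. The limit $\Sigma_A$ is positive definite but need not be the long-run covariance of the errors, and the choice $\wh\Sigma=\Sigma_A$ is allowed. We work on the event that $\wh\Sigma$ is positive definite, whose probability tends to one.

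The multivariate criterion is
\[
A^M(\vth)=\bs S_\vth^T\wh\Sigma^{-1}\bs S_\vth,\qquad
S_\vth(i)=\sum_{t=\lfloor NF_\vth(i)\rfloor+1}^{\lfloor NG_\vth(i)\rfloor}\big(X_i(t)-\bar X_i\big)
=N\cov_N(\chi_{\vth,i},X_i).
\]
For the projection criterion, choose a direction $\widetilde{\bs\Delta}\neq0$ and put $\wh{\bs w}=\wh\Sigma^{-1}\widetilde{\bs\Delta}$ and $\bs w=\Sigma_A^{-1}\widetilde{\bs\Delta}$. The projected data and signals are
\[
Y=\sum_{i=1}^d\wh w_iX_i,\qquad
\wh D_\vth=\sum_{i=1}^d\wh w_i\widetilde\Delta_i\chi_{\vth,i},\qquad
D_\vth=\sum_{i=1}^d w_i\widetilde\Delta_i\chi_{\vth,i},
\]
and the criterion is
\[
Q(\vth)=\frac{\cov_N(\wh D_\vth,Y)^2}{\var_N(\wh D_\vth)},\qquad\text{with }0/0=0.
\]
Up to positive factors that do not depend on $\vth$, $D_\vth$ is the projected signal of EKW and $Q$ is the square of their normalised criterion.

\subsection{Estimation of the parameter}\label{sec:est}

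Let $\wh\vth_M$ be any maximiser of $A^M$ and $\wh\vth_P$ any maximiser of $Q$. Maximisers exist because, for given data, each criterion takes only finitely many values.

\begin{theorem}[EKW, Theorem 2.1]\label{thm}
Assume \eqref{eq:model} and \eqref{eq:lln}, and let $\Theta$ be compact.
\begin{enumerate}[(a)]
\item Let $\Sigma_A$ be diagonal. Suppose that for every $\vth\ne\vth_0$ there is a component with a change in which the region of $\vth$ is neither the true region nor its complement. Then $\wh\vth_M\pto\vth_0$.
\item Let $\widetilde{\bs\Delta}$ be a multiple of $\bs\Delta$, and let $D_0$ be non-constant. Suppose that no $\vth\neq\vth_0$ satisfies $D_\vth=aD_0+b$ with constants $a,b$. Then $\wh\vth_P\pto\vth_0$.
\end{enumerate}
\end{theorem}

The matrix $\wh\Sigma$ need not be diagonal in either part, and $\Sigma_A$ need not be diagonal in~(b). EKW's statement does not mention compactness, complements or constant $D_0$. Section~\ref{sec:look} shows why each has to be addressed.

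The two identifiability conditions correspond to two losses. With $\delta_i(\vth)$ the Lebesgue measure of $\{\chi_{\vth,i}\ne\chi_{0,i}\}$, set
\begin{align*}
L_M(\vth)&=\sum_{i\text{ has a change}}\delta_i(\vth)\big(1-\delta_i(\vth)\big),\\
L_P(\vth)&=\min_{a,b\in\mathbb R}\int(D_\vth-aD_0-b)^2 .
\end{align*}
The conditions say precisely that $L_M$, respectively $L_P$, is positive for $\vth\neq\vth_0$. (Left-continuous functions on $(0,1]$ that agree almost everywhere agree everywhere.) We prove the theorem by bounding these losses at the estimators. The bounds hold for every $\Theta$, which leads to the following remark.

\begin{rem}[Non-compact parameter spaces]\label{rem}
Let $\Theta_\eta$ be the set of parameters at distance at least $\eta$ from $\vth_0$.
\begin{enumerate}[(a)]
\item In either part of the theorem, compactness can be replaced by the condition that $\inf_{\Theta_\eta}L>0$ for all $\eta>0$, where $L$ is the corresponding loss.
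\item Let the errors be as in EKW, and let $\wh\Sigma=\Sigma_A$, as in their definition of the projection. Let $\rho(\vth)$ be the correlation of $D_\vth$ and $D_0$. Then compactness in part~(b) can be replaced by the condition that $\sup_{\Theta_\eta}\rho^2<1$ for all $\eta>0$. No lower bound on $\var(D_\vth)$ is needed.
\end{enumerate}
The theorem is thus also covered, for any metric space $\Theta$, if identifiability is read as requiring a well-separated maximum of the limiting criterion \citep[Section~5.2]{vdV}.
\end{rem}

\subsection{A second look at the assumptions and the proof}\label{sec:look}

EKW pass from a unique maximiser of the limit to consistency by appeal to standard arguments. These presuppose compactness or separation, and without some such condition both assertions are false.

\begin{example}
Let $d=1$ and $\Delta=\widetilde\Delta=\wh\Sigma=1$, with independent standard normal errors. Take $\Theta=\{0,3,4,5,\dots\}\subset\mathbb R$, with region $(\frac14,\frac12]$ for $\vth_0=0$ and $(\frac14,\frac12+\frac1\vth]$ otherwise. Both identifiability conditions hold.

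Let $N$ be a multiple of $4$, and put $S=S_0(1)$ and $v=N\var_N(\chi_{0,1})=3N/16$, so that $S/v\pto1$. The parameter $\vth=N$ adds one observation to the true region. This increases $v$ by $\frac12-\frac1N$ and changes $S$ by $Z=e_1(N/2+1)-\frac14+o_P(1)$. Hence
\[
\frac{A^M(N)-A^M(0)}{v}=2Z+o_P(1),\qquad N\big(Q(N)-Q(0)\big)=2Z-\tfrac12+o_P(1).
\]
Both differences are positive with limiting probability $P(e_1(1)>\frac12)>0$. As $\vth_0$ is isolated, neither estimator is consistent.
\end{example}

The other two points concern degenerate cases. Complementary regions such as $(0,\frac12]$ and $(\frac12,1]$ give cumulative sums that differ only in sign, so for $d=1$ they always tie. Likewise, a shift on all of $(0,1]$ is absorbed by $\mu_i$. Neither problem arises if the true change is epidemic, $0<F_0(i)<G_0(i)<1$, or in the single change model with $F\equiv0$ and $G_0(i)<1$. In both settings the condition in~(a) is exactly that of EKW. Finally, if $D_0$ is constant, their projection criterion is $0/0$ at $\vth_0$, so its definition already excludes this case.

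The original proof has five stages:
\begin{enumerate}[(i)]
\item The projected noise is controlled through the null limit of the projection test. This rests on summation by parts and weak convergence to a Brownian bridge (their Theorem~A.1).
\item Uniform limits of the cumulative sums are computed, one of them through an explicit function with three branches (their Lemma~B.1).
\item The limits are carried through inverse matrix square roots in one case, and through a quotient in the other.
\item The maximisers of the limits are identified.
\item An argmax argument is invoked.
\end{enumerate}
Here the single estimate \eqref{eq:approx} takes the place of (i)--(iii). It suffices because we only ever substitute it into polynomials. In particular, the denominator of $Q$ is never bounded from below. The identities in \eqref{eq:factor} and \eqref{eq:proj} replace (iv) and produce the losses directly. What remains of (v) is that a positive continuous function on a compact set has a positive minimum.

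\section{Conclusions}\label{sec:concl}

Both estimators are consistent for the same reason. Up to the size of the noise averages, the grid spacing and the error in $\wh\Sigma^{-1}$, a parameter can match the score of $\vth_0$ only if its loss is zero. The argument is pathwise, so it also gives a rate. Under the error assumptions of EKW, each loss is
\[
O_P\big(N^{-1/2}+\|\wh\Sigma^{-1}-\Sigma_A^{-1}\|\big)
\]
at the corresponding estimator. We make no claim that this rate is sharp.

\appendix
\section{Proofs}\label{app:proof}

Put
\[
\eps_N=\frac{1+M_N}{N}+\|\wh\Sigma^{-1}-\Sigma_A^{-1}\|,
\]
so that $\eps_N\pto0$. The following lemma is deterministic and makes no assumption on~$\Theta$.

\begin{lemma}\label{lem}
There is a constant $C$, depending neither on $N$ nor on the data, such that the following hold for all maximisers.
\begin{enumerate}[(a)]
\item If $\Sigma_A$ is diagonal, then $L_M(\wh\vth_M)\le C\eps_N$.
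\item If $\widetilde{\bs\Delta}$ is a multiple of $\bs\Delta$ and $D_0$ is non-constant, then $L_P(\wh\vth_P)\le C\eps_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both losses are bounded, so we may assume $\eps_N\le1$. Write $U\approx V$ if $|U-V|$ is at most $\eps_N$ times a constant that depends only on $d$, $\bs\Delta$ and $\Sigma_A$.

Let $f,g$ be indicators of subintervals of $(0,1]$. Then $fg$ is also such an indicator, and the grid average of each of the three is within $1/N$ of its integral. Moreover, $|\cov_N(f,e_i)|\le2M_N/N$. By \eqref{eq:model} and the definition of $\eps_N$,
\begin{equation}\label{eq:approx}
\begin{gathered}
\cov_N(f,g)\approx\cov(f,g),\qquad
\cov_N(f,X_i)\approx\Delta_i\cov(f,\chi_{0,i}),\\
\wh\Sigma^{-1}\approx\Sigma_A^{-1}\quad\text{entrywise}.
\end{gathered}
\end{equation}
All quantities in \eqref{eq:approx} are bounded, so these relations may be added and multiplied.

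(a) Let $\vth=\wh\vth_M$ and $\Sigma_A=\operatorname{diag}(s_1^2,\dots,s_d^2)$. By \eqref{eq:approx},
\[
0\ge\frac{A^M(\vth_0)-A^M(\vth)}{N^2}
\approx\sum_{i=1}^d\frac{\Delta_i^2}{s_i^2}
\Big[\var(\chi_{0,i})^2-\cov(\chi_{\vth,i},\chi_{0,i})^2\Big].
\]
Each bracket is a difference of squares. Put $f=\chi_{0,i}$ and $g=\chi_{\vth,i}$. Since $\int(f-p_i)=0$, its two factors are
\begin{equation}\label{eq:factor}
\begin{aligned}
\var(f)-\cov(g,f)&=\int(f-g)(f-p_i)=\int_{\{f\ne g\}}|f-p_i|,\\
\var(f)+\cov(g,f)&=\int(f+g-1)(f-p_i)=\int_{\{f=g\}}|f-p_i|.
\end{aligned}
\end{equation}
As $|f-p_i|\ge p_i(1-p_i)$, the bracket is at least $p_i^2(1-p_i)^2\,\delta_i(\vth)(1-\delta_i(\vth))$. The sum is therefore at least a fixed positive multiple of $L_M(\vth)$, which proves~(a).

(b) Rescaling $\widetilde{\bs\Delta}$ multiplies $Q$ and $L_P$ by positive constants, so take $\widetilde{\bs\Delta}=\bs\Delta$. By bilinearity, \eqref{eq:approx} gives, for every $\vth$,
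\begin{equation}\label{eq:bilinear}
\cov_N(\wh D_\vth,Y)\approx\cov(D_\vth,D_0),\qquad
\var_N(\wh D_\vth)\approx\var(D_\vth).
\end{equation}
Now let $\vth=\wh\vth_P$ and clear the denominators in $Q(\vth)\ge Q(\vth_0)$:
\begin{equation}\label{eq:proj}
\begin{aligned}
0&\ge\cov_N(\wh D_0,Y)^2\var_N(\wh D_\vth)-\cov_N(\wh D_\vth,Y)^2\var_N(\wh D_0)\\
&\approx\var(D_0)^2\bigg[\var(D_\vth)-\frac{\cov(D_\vth,D_0)^2}{\var(D_0)}\bigg]
=\var(D_0)^2\,L_P(\vth).
\end{aligned}
\end{equation}
The first line also holds if a denominator vanishes, because both products are then zero. The last equality is the formula for the residual variance in simple linear regression. Since $\var(D_0)>0$, this proves~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} and Remark~\ref{rem}(a)]
Let $(\wh\vth,L)$ be $(\wh\vth_M,L_M)$ or $(\wh\vth_P,L_P)$, and fix $\eta>0$ with $\Theta_\eta\neq\emptyset$. The maps $\vth\mapsto\chi_{\vth,i}$ are continuous into $L^2(0,1]$, so $L$ is continuous. By identifiability it is positive on the compact set $\Theta_\eta$, and hence $m=\inf_{\Theta_\eta}L>0$. In Remark~\ref{rem}(a) this is assumed. By Lemma~\ref{lem},
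\[
P(\wh\vth\in\Theta_\eta)\le P(C\eps_N\ge m)\longrightarrow0.\qedhere
\]
\end{proof}

\section{Non-compact parameter spaces}\label{app:noncompact}

This appendix is not used for Theorem~\ref{thm}. Bounding the noise block by block, as we do here, is customary in least squares segmentation; see, for example, \citet{LM}.

\begin{proof}[Proof of Remark~\ref{rem}(b)]
Take $\widetilde{\bs\Delta}=\bs\Delta$, and write $D=D_{\wh\vth_P}$ and $\xi=\sum_iw_ie_i$. On the grid, $Y=D_0+\xi$ up to an additive constant. By Lemma~\ref{lem},
\[
\var(D)\big(1-\rho(\wh\vth_P)^2\big)=L_P(\wh\vth_P)\pto0.
\]
It therefore suffices to show that $\var(D)$ exceeds a positive constant with probability tending to one.

All $D_\vth$ take values in one finite set, the subset sums of the $w_i\Delta_i$. Hence there is a constant $K>0$ such that $|xy|\le Kx^2$ for any two differences $x,y$ of such values. A covariance is half the average product of increments over all ordered pairs of grid points, so
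\[
|\cov_N(D,D_0)|\le K\var_N(D).
\]
Next, $D$ is constant on each of at most $2d+1$ blocks $J$ of consecutive time points. The Cauchy--Schwarz inequality gives
\begin{align*}
\cov_N(D,\xi)^2&\le\frac{\var_N(D)}{N}\sum_J\frac1{|J|}\Big(\sum_{t\in J}\xi(t)\Big)^2\\
&\le\var_N(D)\,(2d+1)\,\|\bs w\|_1\,\frac{M_N}{\sqrt N}\,\max_{t\le N}\frac{|\xi(t)|}{\sqrt N}.
\end{align*}
Here $M_N/\sqrt N=O_P(1)$. The maximum is $o_P(1)$ by stationarity and a union bound, since square integrability gives $NP(\xi(1)^2>\tau N)\to0$ for every $\tau>0$. Combining the two estimates,
\[
Q(\vth_0)\le Q(\wh\vth_P)\le2K^2\var_N(D)+o_P(1).
\]
By \eqref{eq:bilinear}, $Q(\vth_0)\pto\var(D_0)>0$ and $\var_N(D)-\var(D)\pto0$. Thus $\var(D)\ge\var(D_0)/(2K^2)-o_P(1)$, as required.
\end{proof}

\end{document}
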